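# Minimax Problems That Are Locally Nonconvex-Concave or Convex-Nonconcave: A Minimax Theorem and a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating gradient projection (AGP) algorithm finds stationary points of both nonconvex-concave and convex-nonconcave minimax problems in polynomially many steps. We determine how far these two classes can be unified. Call an objective locally one-sided if, near every point, it is strongly convex in the minimizing variable or strongly concave in the maximizing variable, the side being allowed to change from point to point. We prove that every such problem has a local minimax point or a local maximin point, which is false for general smooth problems. Moreover, AGP started in a ball of explicit radius around this point reaches an $\varepsilon$-stationary point in $\mathcal O(\varepsilon^{-2})$ iterations. Locating the ball, however, is intractable. Finding an approximate stationary point of a locally one-sided problem in dimension $d$ is PPAD-hard and requires $2^{\Omega(d)}$ gradient evaluations, even when all parameters are polynomial in $d$. Restarted AGP matches this bound up to a logarithmic factor in the exponent.

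Furthermore, we classify all hypotheses on multi-block problems that can be formed from block convexity and block concavity with "and" and "or". Such a hypothesis admits polynomial gradient complexity if and only if it implies joint concavity in all maximizing blocks, or it implies joint convexity in all minimizing blocks.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ f(x,y),\tag{P}$$

in which $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$ are nonempty compact convex sets and $f$ has a Lipschitz gradient.

When one of the two players faces a convex problem, (P) is now well understood. In the nonconvex-concave case, nested-loop methods find an $\varepsilon$-stationary point with $\tilde{\mathcal O}(\varepsilon^{-5/2})$ gradients [17, 19]. Xu, Zhang, Xu and Lan [26] showed that one single-loop iteration, AGP, handles both this case and the convex-nonconcave case. It takes $\mathcal O(\varepsilon^{-4})$ steps, or $\mathcal O(\varepsilon^{-2})$ under strong concavity or strong convexity. Later work showed that the rate $\varepsilon^{-4}$ is tight for this type of method [15], determined the optimal deterministic complexity [20], and attained the order $\varepsilon^{-5/2}$ with a single loop [27]. Zheng et al. [28] gave a method that need not be told which side is convex. In all these results, the favorable side is the same throughout $\mathcal X\times\mathcal Y$.

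Without any convexity, two things go wrong. First, local minimax points may fail to exist [13]. Second, even stationary points are hard to find. Daskalakis, Skoulakis and Zampetakis [8] proved this for coupled constraints. For (P) itself, Bernasconi and Castiglioni [3] proved PPAD-hardness, and Bernasconi, Castiglioni, Celli and Hollender [4] proved a lower bound of $2^{d^{\Omega(1)}}$ queries, where $d=n+m$. Hardness extends to quadratic objectives and team games [2, 5].

There is a natural class in between. Convexity in $x$ is a local property, and so is concavity in $y$. A hypothesis that really unifies the two settings of [26] should therefore ask only that *near each point one of the two holds*. For example, let

$$f(x,y)=f_0(x,y)+\phi(\beta(x,y)),$$

where $f_0$ is strongly convex-strongly concave, $\beta$ is a bilinear score, and $\phi$ is any $C^2$ loss, such as a sigmoid. This function is strongly convex in $x$ where $\phi''\ge0$ and strongly concave in $y$ where $\phi''\le0$. In general it belongs to neither class.

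A similar issue arises in the multi-block model of [26], where the favorable player is restricted to a single block. One may ask whether concavity in each block separately would suffice.

**Contributions.** We answer both questions.

1. *A minimax theorem.* Every locally one-sided problem has a local minimax point or a local maximin point, with an explicit radius of optimality (Theorem 3.1).
2. *A basin for AGP.* From a ball around this point, whose radius depends on neither $\varepsilon$ nor $d$, AGP reaches $\varepsilon$-stationarity in $\mathcal O(\varepsilon^{-2})$ steps (Theorem 3.2).
3. *Intractability.* Locally one-sided problems are PPAD-hard and need $2^{\Omega(d)}$ queries (Theorem 4.1). So the two tractable classes cannot be patched together, even with overlapping patches and polynomial condition numbers.
4. *A dichotomy.* Among all block convexity hypotheses, nonconvex-concave and convex-nonconcave are exactly the maximal tractable ones (Theorem 5.1).

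**Table 1.** Smooth minimax problems. Bounds in terms of $d$ are for parameters and inverse accuracy polynomial in $d$.

| Hypothesis | Local minimax or maximin point | Gradient complexity |
|---|---|---|
| Strongly concave in $y$ everywhere | exists | polynomial [26] |
| Strongly convex in $x$ everywhere | exists | polynomial [26] |
| **One of the two near each point** | **exists** | $2^{\Omega(d)}$ and $2^{\mathcal O(d\log d)}$ |
| None | may not exist | at least $2^{d^{\Omega(1)}}$ [4] |

Several ingredients have precedents. The existence proof uses the homological minimax value of critical point theory [6, 25]. Its link with the Morse index [14] and the elimination of strongly concave variables [1] are classical. What we add is a quantitative trapping property that survives a change of side. The lower bound uses rapidly oscillating perturbations in the spirit of convex integration [11], tubes around an embedded path as in [12, 22], and the angle doubling of the solenoid [23]. The idea of using a hard problem twice, once inside a gadget and once outside it, comes from [3, 4].

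Section 2 states the assumptions and the algorithm. Section 3 proves the positive results, and Section 4 proves the lower bounds. Section 5 treats multi-block problems, and Section 6 concludes.

**Notation.** We write $z=(x,y)$, $\mathcal Z=\mathcal X\times\mathcal Y$ and $F=(\nabla_xf,-\nabla_yf)$. Norms are Euclidean. The symbols $\mathcal P_{\mathcal X}$ and $N_{\mathcal X}$ denote projection and normal cone. The *mirror* of (P) is the problem with objective $(y,x)\mapsto-f(x,y)$, in which $y$ minimizes. Homology has coefficients in $\mathbb Z_2$.

## 2 A Restarted AGP Algorithm for Locally One-Sided Problems

**Definition 2.1.** The residual at $z\in\mathcal Z$ is $R(z)=\operatorname{dist}(0,F(z)+N_{\mathcal Z}(z))$. The point $z$ is $\varepsilon$-stationary if $R(z)\le\varepsilon$, and stationary if $R(z)=0$.

**Assumption 2.1.** $\nabla f$ is $L$-Lipschitz on $\mathcal Z$.

The gradient mapping used in [26] has norm at most $R(z)$. Conversely, if it has norm at most $\varepsilon$ for stepsizes at most $1/L$, then one projected gradient step gives a point with $R\le2\varepsilon$. Our results therefore hold for either measure. A problem and its mirror have the same residual.

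For $z\in\mathcal Z$ and $s>0$, define the box

$$B(z,s)=\{z'\in\mathcal Z:\ \|x'-x\|\le s,\ \|y'-y\|\le s\}.$$

Fix $0<\mu\le L$ and put $\kappa=L/\mu$. We call a box *concave* if $f$ is $\mu$-strongly concave in $y$ on it, and *convex* if $f$ is $\mu$-strongly convex in $x$ on it.

**Assumption 2.2 (local one-sidedness).** There is $r>0$ such that every box $B(z,r)$, $z\in\mathcal Z$, is concave or convex.

By compactness, a $C^2$ function satisfies this assumption for some $\mu$ and $r$ as soon as $\nabla^2_{xx}f\succ0$ or $\nabla^2_{yy}f\prec0$ at each point.

We use the AGP iteration of [26] with constant stepsizes and no regularization:

$$x_{k+1}=\mathcal P_{\mathcal X}\Big(x_k-\tfrac1{4\kappa^2L}\nabla_xf(x_k,y_k)\Big),\qquad y_{k+1}=\mathcal P_{\mathcal Y}\Big(y_k+\tfrac1L\nabla_yf(x_{k+1},y_k)\Big).\tag{2.1}$$

**Algorithm 1 (Restarted AGP).**

- **Step 1.** Choose a finite set $S\subset\mathcal Z$ such that every point of $\mathcal Z$ is within distance $r/(1000\kappa^3)$ of $S$.
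- **Step 2.** From each $z_0\in S$, run $2+\lceil(Lr/\varepsilon)^2\rceil$ iterations of (2.1).
- **Step 3.** Repeat Step 2 for the mirror problem.
- **Step 4.** Return the iterate with the smallest residual.

The algorithm is not told which boxes are convex and which are concave.

## 3 Existence and Complexity Analysis

Assumptions 2.1 and 2.2 are in force throughout this section. Replacing $f$ by $f(rz)/(Lr^2)$, we assume in the lemmas and proofs that $L=r=1$ and $\mu=1/\kappa$.

### 3.1 A Local Minimax Theorem

Call $z$ a *crest point* if $B(z,1/2)$ is concave and $y$ maximizes $f(x,\cdot)$ on that box.

Suppose that $z$ is a crest point and that $B(z,s)$ is concave for some $s\ge3/4$. Let $y(x')$ be the maximizer of $f(x',\cdot)$ on $B(z,s)$, and let $\Phi(x')$ be the maximum. Then $y(x)=y$, and the standard properties of a strongly concave inner problem [16, Lemma 4.3] give

$$\|y(x')-y(x'')\|\le\kappa\|x'-x''\|,\qquad \Phi(x')\le f(z)+\langle\nabla_xf(z),x'-x\rangle+\kappa\|x'-x\|^2.\tag{3.1}$$

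In particular, $(x',y(x'))$ is a crest point whenever $\|x'-x\|\le\mu/4$. So every segment in this range lifts to a path of crest points. Also, $\Phi+\frac12\|\cdot\|^2$ is convex, being a maximum of convex functions. Hence

$$\Phi\le\max\{\Phi(x),\Phi(x')\}+\tfrac18\|x'-x\|^2\quad\text{on the segment }[x,x'].\tag{3.2}$$

The first lemma is topological. It produces a critical point from which a disc cannot be carried to a better level without its boundary meeting the critical level.

**Lemma 3.1.** Let $g(u,w)$ be a smooth function on $\mathbb R^n\times\mathbb R^m$ such that $\nabla g-(2u,-2w)$ is bounded. Suppose that its critical points are nondegenerate and have distinct values. Then $g$ has a critical point $p$, with value $c$, such that the following hold for every $\rho>0$.

(i) If $\nabla^2_{ww}g\prec0$ on the disc $\{p+(0,\eta):\|\eta\|\le\rho\}$, then there is no path $\zeta:[0,1]\to\mathbb R^d$ starting at $p$ with

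$$g(\zeta(t)+(0,\eta))<c\ \ (0\le t\le1,\ \|\eta\|=\rho),\qquad g(\zeta(1)+(0,\eta))<c\ \ (\|\eta\|\le\rho).$$

(ii) The same holds with $\nabla^2_{uu}g\succ0$, with $(\eta,0)$ in place of $(0,\eta)$, and with $>c$ in place of $<c$.

*Proof.* Write $g^b=\{g\le b\}$. Since $\|\nabla g\|\to\infty$ at infinity, $g$ satisfies the Palais–Smale condition and has finitely many critical points. For $a$ below all critical values, $H_m(\mathbb R^d,g^a)\cong\mathbb Z_2$ [6, Chapter II, Lemma 5.1]. Let $\alpha$ be the generator, and set

$$c=\inf\{b>a:\ \alpha\text{ lies in the image of }H_m(g^b,g^a)\}.$$

By the deformation lemma, $c$ is a critical value and does not depend on $a$. Let $p$ be the corresponding critical point, and let $\sigma>0$ be small.

By the exact sequence of the triple $(\mathbb R^d,g^{c-\sigma},g^a)$, the image $\alpha'$ of $\alpha$ in $H_m(\mathbb R^d,g^{c-\sigma})$ is nonzero. By the definition of $c$, it comes from $H_m(g^{c+\sigma},g^{c-\sigma})$. Thus $p$ has Morse index $m$. The last group is generated by any smooth $m$-disc through $p$ that has its boundary in $g^{c-\sigma}$ and on which $p$ is the unique, nondegenerate maximum of $g$.

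(i) For small $\sigma$, the disc in the statement is such a generator. A path $\zeta$ would move it into $g^{c-\sigma}$ while keeping its boundary in $g^{c-\sigma}$. This gives $\alpha'=0$, a contradiction.

(ii) Suppose that a path exists. Restrict the map $(t,\eta)\mapsto\zeta(t)+(\eta,0)$ to the boundary of $[0,1]\times\{\|\eta\|\le\rho\}$. The result is an $n$-cycle $\Sigma'$ that lies in $\{g>c\}$ except at $p$. Choose $a$ so small that $g>a$ on a ball containing $\Sigma'$.

The set $g^{c+\sigma}$ deformation retracts onto the union of $g^{c-\sigma}$ and a descending $m$-disc at $p$. So $\alpha$ is represented by a chain $\Sigma$ that is the sum of this disc and a chain in $g^{c-\sigma}$, with $\partial\Sigma\subset g^a$. The chains $\Sigma$ and $\Sigma'$ meet only at $p$. They are transversal there, because $\nabla^2g(p)$ is negative definite on one tangent space and positive definite on the other. Their intersection number is therefore $1$. But $\Sigma'$ bounds a chain in a ball disjoint from $\partial\Sigma$, so this number is $0$, a contradiction. ∎

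To remove the constraints we use the saddle envelope (see, e.g., [10]):

$$\hat f(u,w)=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big\{f(x,y)+\|x-u\|^2-\|y-w\|^2\big\}.$$

The inner function is $1$-strongly convex-concave. Its saddle point $(x,y)$ is a $2$-Lipschitz function of $(u,w)$, and $\nabla\hat f(u,w)=2(u-x,\,y-w)$. Consequently $\nabla\hat f$ is Lipschitz and $\nabla\hat f-(2u,-2w)$ is bounded. The critical points of $\hat f$ are exactly the stationary points of (P), and $\hat f=f$ at these points.

**Lemma 3.2.**

(i) If $p$ is stationary and $B(p,1)$ is concave, then $\hat f$ is $(\mu/2)$-strongly concave in $w$ on the ball of radius $1/4$ around $p$.

(ii) If $z$ is a crest point and $\|\eta\|\le1/8$, then $\hat f(z+(0,\eta))\le f(z)-\frac\mu3\|\eta\|^2$.

*Proof.* (i) On that ball the saddle point lies in $B(p,1)$, so the minimum and maximum may be restricted to this box. The quadratic form $\frac\mu2\|y\|^2+\|y-w\|^2-\frac{\mu}{2+\mu}\|w\|^2$ is positive semidefinite. Hence $f(x,y)-\|y-w\|^2+\frac\mu{2+\mu}\|w\|^2$ is jointly concave in $(y,w)$ for $(x,y)$ in the box. Maximizing over $y$ and then minimizing over $x$ preserves concavity in $w$.

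(ii) The left side is at most $\max_{y'\in\mathcal Y}\{f(x,y')-\|y'-y-\eta\|^2\}$. This problem is $1$-strongly concave and is solved by $y$ when $\eta=0$. Its solution is therefore within $2\|\eta\|\le1/4$ of $y$, where $f(x,y')\le f(z)-\frac\mu2\|y'-y\|^2$. Finally,

$$\min_e\Big\{\tfrac\mu2\|e\|^2+\|e-\eta\|^2\Big\}=\tfrac\mu{2+\mu}\|\eta\|^2\ge\tfrac\mu3\|\eta\|^2.\qquad∎$$

Put $\delta=\mu/200$. Given a crest point $p$, call a crest point *trapped* if it is joined to $p$ by a path of crest points on which $f<f(p)+\delta$.

**Lemma 3.3.** After passing to the mirror problem if necessary, there is a stationary point $p$ such that $B(p,1)$ is concave and $f(z)\ge f(p)$ for every trapped $z$.

*Proof.* Mollify $\hat f$ at scales tending to zero. Then add compactly supported perturbations, tending to zero in $C^2$, that make the critical points nondegenerate with distinct values [18, §2]. We obtain functions $g_k$ to which Lemma 3.1 applies, with $g_k\to\hat f$ locally uniformly and $\nabla g_k\to\nabla\hat f$ uniformly.

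The points $p_k$ given by Lemma 3.1 are bounded. Along a subsequence they converge to a stationary point $p$, and $g_k(p_k)\to f(p)$. The conclusion of Lemma 3.1 is invariant under mirroring, so we may assume that $B(p,1)$ is concave. By Lemma 3.2(i), the hypothesis of Lemma 3.1(i) holds at $p_k$ with $\rho=1/8$ for all large $k$.

Suppose that $z(t)$ is a path of crest points from $p$ with $f(z(t))<f(p)+\delta$ and $f(z(1))<f(p)$. By Lemma 3.2(ii),

$$\hat f(z(t)+(0,\eta))<f(p)+\delta-\tfrac\mu{192}<f(p)\quad(\|\eta\|=\tfrac18),\qquad \hat f(z(1)+(0,\eta))<f(p)\quad(\|\eta\|\le\tfrac18).$$

These are strict inequalities on compact sets. For large $k$ they persist for $g_k$, the level $g_k(p_k)$ and the path $z(t)+p_k-p$. This contradicts Lemma 3.1(i). ∎

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. Then there is a stationary point $p=(x^*,y^*)$ that satisfies one of the following.

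(a) For all $(x,y)\in\mathcal Z$ with $\|x-x^*\|\le r/(6\kappa)$ and $\|y-y^*\|\le r$,

$$f(x^*,y)\le f(p)\le\max_{y'\in\mathcal Y,\ \|y'-y^*\|\le\kappa\|x-x^*\|}f(x,y').$$

(b) For all $(x,y)\in\mathcal Z$ with $\|x-x^*\|\le r$ and $\|y-y^*\|\le r/(6\kappa)$,

$$f(x,y^*)\ge f(p)\ge\min_{x'\in\mathcal X,\ \|x'-x^*\|\le\kappa\|y-y^*\|}f(x',y).$$

*Proof.* Statement (b) is the mirror of (a), so it suffices to prove (a) for the point $p$ of Lemma 3.3. The first inequality holds because $p$ is stationary and $B(p,1)$ is concave.

Define $\Phi$ on $B(p,1)$, and suppose that $\Phi(x)<f(p)$ for some $x$ with $\|x-x^*\|\le\mu/6$. By (3.2), $\Phi\le f(p)+\mu^2/288<f(p)+\delta$ on $[x^*,x]$. Thus $(x,y(x))$ is trapped, which contradicts Lemma 3.3. Hence $f(x,y(x))\ge f(p)$, and (3.1) completes the proof. ∎

Alternative (a) makes $p$ a local minimax point in the sense of [13], and (b) makes it a local maximin point.

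Two examples on $[-1,1]^2$ show that the statement has the right form. In both, the origin is the only stationary point. For $f=x^2+3xy+y^2$, only (b) holds, so neither alternative can be omitted. For $f=-x^2+3xy+y^2$, which violates Assumption 2.2, neither holds.

### 3.2 Complexity of Restarted AGP

The point $p$ need not be isolated or strict. The iterates may therefore travel far from it, and they may enter boxes that are not concave. The next proof shows that Lemma 3.3 controls both effects.

**Theorem 3.2.** Suppose that Assumptions 2.1 and 2.2 hold, and let $p$ and the orientation of the problem be as in Lemma 3.3. If $z_0\in\mathcal Z$ and $\|z_0-p\|\le r/(1000\kappa^3)$, then the iterates (2.1) satisfy

$$\sum_{k\ge2}R(z_k)^2\le L^2r^2.$$

Consequently, Algorithm 1 returns an $\varepsilon$-stationary point. For a suitable $S$, the number of gradient evaluations is

$$\mathcal O\left(\Big(1+\frac{2000\,\kappa^3\operatorname{diam}\mathcal Z}{r}\Big)^{d}\Big(1+\frac{L^2r^2}{\varepsilon^2}\Big)\right).$$

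*Proof.* Put $\sigma=\mu^3/1000$ and $\tau=\mu^3/10^4<\delta$. We construct crest points $\hat z_k=(x_k,\hat y_k)$ for $k\ge1$, and we set $\hat z_0=p$. Write

$$e_k=\|y_k-\hat y_k\|,\qquad s_k=\|x_{k+1}-x_k\|,\qquad V_k=f(\hat z_k)+\mu e_k^2.$$

We prove by induction on $k\ge1$ that

$$\hat z_k\text{ is trapped},\quad V_k\le f(p)+\tau,\quad \hat z_k\in B(\hat z_{k-1},\tfrac1{100}),\quad B(\hat z_k,\tfrac34)\text{ is concave}.\tag{3.3}$$

*The first iterate.* The point $p$ is fixed by (2.1), so $\|x_1-x^*\|\le2\sigma$ and $\|y_1-y^*\|\le4\sigma$. Define $\hat y_1=y(x_1)$ using the box $B(p,1)$. Then $e_1\le6\kappa\sigma$. The optimality condition of the projection gives

$$\langle\nabla_xf(z_0)+4\kappa^2(x_1-x_0),\,x_1-x^*\rangle\le0,$$

and hence $\langle\nabla_xf(p),x_1-x^*\rangle\le26\kappa^2\sigma^2$. By (3.1), $V_1-f(p)\le66\kappa^2\sigma^2\le\tau$. By (3.2), $\hat z_1$ is trapped. The last two claims of (3.3) follow from $2\kappa\sigma\le1/100$.

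*Descent.* Assume (3.3) up to index $k$, and define $\Phi$ and $y(\cdot)$ on $B(\hat z_k,3/4)$. Since $f(\hat z_k)\ge f(p)$, we have $e_k\le\sqrt{\kappa\tau}\le1/100$.

Let $x\in[x_k,x_{k+1}]$ be at distance $s\le\mu/4$ from $x_k$. The projection gives $\langle\nabla_xf(z_k),x-x_k\rangle\le-4\kappa^2s^2$. Therefore, by (3.1),

$$\Phi(x)\le f(\hat z_k)+e_ks-3\kappa^2s^2\le f(\hat z_k)+\tfrac{\mu^2}2e_k^2-2\kappa^2s^2.\tag{3.4}$$

The right side is at most $f(p)+\tau-2\kappa^2s^2$. So all the lifted points $(x,y(x))$ are trapped, and Lemma 3.3 yields $2\kappa^2s^2\le\tau$. This rules out $s=\mu/4$. It follows that $s_k\le\mu\sqrt\tau\le\mu/100$.

Put $\hat y_{k+1}=y(x_{k+1})$. Then $\hat z_{k+1}$ is trapped and lies in $B(\hat z_k,1/100)$. On a concave box, the projected ascent step is a $(1-\mu)$-contraction, and it fixes $\hat y_{k+1}$. Thus

$$e_{k+1}\le(1-\mu)(e_k+\kappa s_k),\qquad e_{k+1}^2\le(1-\mu)e_k^2+\kappa^3s_k^2.$$

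Together with (3.4), this gives

$$V_{k+1}\le V_k-\kappa^2s_k^2-\tfrac{\mu^2}2e_k^2.\tag{3.5}$$

*Persistence of concavity.* If all the boxes $B(\hat z_j,1)$ with $j\le k+1$ are concave, the induction step is complete. Otherwise, let $i\ge1$ be the first index for which this fails. Then $B(\hat z_i,1)$ is convex. The smaller box $B^*=B(\hat z_i,0.99)$ is also concave, because it lies in $B(\hat z_{i-1},1)$.

We add to the induction the claim that $\|x_j-x_i\|\le\mu/10$ and $\|\hat y_j-\hat y_i\|\le1/10$ for $j\ge i$. This is trivial for $j=i$. Suppose that it holds for $j=k\ge i$, and now define $\Phi$ and $y(\cdot)$ on $B^*$. The point $\hat z_{k+1}$ lies in $B^*$, so $\hat y_{k+1}=y(x_{k+1})$. Moreover $\|x_{k+1}-x_i\|\le\mu/4$.

Since $B^*$ is convex, $\Phi$ is $\mu$-strongly convex. It is at most $f(p)+\tau$ at both ends of $[x_i,x_{k+1}]$, so this whole segment lifts to trapped points. At the midpoint we obtain

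$$f(p)\le f(p)+\tau-\tfrac\mu8\|x_{k+1}-x_i\|^2.$$

Hence $\|x_{k+1}-x_i\|\le\mu/10$, and $\|\hat y_{k+1}-\hat y_i\|\le1/10$ by (3.1). In particular $B(\hat z_{k+1},3/4)\subset B^*$ is concave. This proves (3.3).

*The residual.* We have $\|y_{k+1}-y_k\|\le2(e_k+\kappa s_k)$. The optimality conditions of the two projections give

$$R(z_{k+1})\le(4\kappa^2+1)s_k+3\|y_{k+1}-y_k\|\le11\kappa^2s_k+6e_k.$$

By the Cauchy–Schwarz inequality and (3.5), $R(z_{k+1})^2\le193\kappa^2(V_k-V_{k+1})$. Since $f(p)\le V_k\le f(p)+\tau$, the sum over $k\ge1$ is at most $193\kappa^2\tau\le1$.

Finally, take $S$ to be a maximal $\sigma$-separated subset of $\mathcal Z$. Comparing volumes gives $|S|\le(1+2\operatorname{diam}\mathcal Z/\sigma)^d$. ∎

The exponent of $1/\varepsilon$ is the one obtained in [26] for a fixed strongly convex or strongly concave side. Changes of side affect only the number of restarts, and that number does not depend on $\varepsilon$.

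## 4 Lower Complexity Bounds

We now show that an exponential number of queries cannot be avoided. We first build a perturbation that has a small gradient and makes any objective locally one-sided. Its constants are polynomial when $m$ is bounded. In the hard instances of [3, 4] both dimensions grow, and those of [24], which have one variable per player, need accuracy exponentially small relative to $L$. We therefore also construct a suitable instance to perturb.

A *cutoff* is a fixed piecewise polynomial with values in $[0,1]$, monotone on each transition interval, and with as many continuous derivatives as the argument needs. A family of functions is *tame* if:

- its values, gradients and gradient Lipschitz constants are polynomially bounded in the size parameter; and
- its values and gradients can be computed to $b$ bits in time polynomial in the size parameter and $b$.

As in [8], PPAD-hardness refers to objectives given by such a program.

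### 4.1 A One-Sided Perturbation

**Lemma 4.1.** There is a tame function $G(x,t)$ on $\mathbb R^n\times\mathbb R$ such that, at every point, $\nabla^2_{xx}G\succeq I$ or $\partial_t^2G\le-1$. Its derivatives up to any prescribed fixed order can be taken polynomially bounded in $n$.

*Proof.* Let $K=n+1$, $a=1/(4K^3)$ and $q(t)=1/(\sin^2\pi t+a)$. With $S=\sin^2\pi t$,

$$q''=\frac{2\pi^2(3S-2S^2-a+2aS)}{(S+a)^3}\ge\frac{2\pi^2(S-a)}{(S+a)^3}.$$

If $q\le K^3$, then $S\ge3a$, and so $q''\ge\pi^2/(S+a)^2\ge2$.

For $i\in\mathbb Z/K\mathbb Z$, put $Q_i(x)=\sum_{l=1}^nq(x_l-i/K)$. For each $l$, at most one $i$ brings $x_l-i/K$ to distance less than $1/(2K)$ from an integer. For every other $i$, the $l$-th term is at most $K^2$. Since $K>n$, we conclude that

$$\min_iQ_i(x)\le nK^2,\qquad Q_i(x)\le K^3\ \Longrightarrow\ \nabla^2Q_i(x)\succeq2I.\tag{4.1}$$

Let $c(j)=j(K-j)$ for $0\le j\le K$, extended $K$-periodically to $\mathbb Z$. Its second difference is $-2$ at every $j\not\equiv0$. For $j\in\mathbb Z$, put

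$$a_{ji}(x)=Q_i(x)+c(j-i),\qquad \underline a_j=\min_ia_{ji}.$$

We smooth this minimum. Let $\varphi$ be a cutoff equal to $1$ on $(-\infty,0]$ and to $0$ on $[1/8,\infty)$. Let $U_j$ be the average of the $a_{ji}$ with weights proportional to $\prod_{i'}\varphi(a_{ji}-a_{ji'})$. The normalizing sum is at least $1$, and $\underline a_j\le U_j\le\underline a_j+1/8$.

We claim that

$$U_{j-1}-2U_j+U_{j+1}\le-1\quad\text{or}\quad\nabla^2U_j\succeq2I\qquad\text{at every }x.\tag{4.2}$$

If some $i\not\equiv j$ has $a_{ji}\le\underline a_j+1/8$, then the second difference is at most

$$a_{j-1,i}-2a_{ji}+a_{j+1,i}+\tfrac12=-\tfrac32.$$

Otherwise $U_j=Q_j=\underline a_j$ near $x$. In that case $Q_j\le nK^2+K^2/4\le K^3$, and (4.1) applies. This proves (4.2).

Now interpolate $j\mapsto U_j(x)$ linearly in $t$, and add $\frac12\{t\}(1-\{t\})$, where $\{t\}$ is the fractional part. Convolve in $t$ with a sufficiently smooth piecewise polynomial probability density $k_w$ supported in $[-w,w]$, where $w<1/4$. Call the result $G$. Then

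$$\partial_t^2G=-1+\sum_j\,(U_{j-1}-2U_j+U_{j+1}+1)\,k_w(t-j).$$

If $\partial_t^2G>-1$, then by (4.2) there is a $j$ with $|t-j|\le w$ and $\nabla^2U_j(x)\succeq2I$. It follows that

$$\nabla^2_{xx}G\succeq\big(2-4w\max_i\|\nabla^2U_i\|\big)I\succeq I$$

for a suitable inverse polynomial $w$. The derivative bounds and the computability are evident from the formulas. ∎

**Lemma 4.2.** Fix $m$. There is a tame function $P$ on $\mathbb R^n\times\mathbb R^m$ that satisfies Assumption 2.2 with $\mu=1$ and $r=1/\mathrm{poly}(n)$.

*Proof.* Let $C\ge1$ bound $\|\nabla^2_{xx}G\|$. For $j=1,\dots,m$, define

$$M_j=m+C\sum_{i<j}M_i,\qquad\Lambda_j=2CM_j.$$

Let $c_1,\dots,c_m\in(0,1]$ be chosen below. A superscript $(j)$ on $G$, or on one of its derivatives, means evaluation at $\big(x\sqrt{M_j/c_j},\ y_j\sqrt{\Lambda_j/c_j}\big)$. Let $\varphi$ be a cutoff equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Starting from $\chi_1=1$, put

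$$b_j=\chi_j\Lambda_j(\partial_t^2G)^{(j)},\qquad\chi_{j+1}=\varphi(b_j),\qquad A_j=\sum_{i\le j}\chi_iM_i(\nabla_{xx}^2G)^{(i)}.$$

We show by induction that $b_j>-2$ implies $A_j\succeq(m+1-j)I$. Suppose that $b_j>-2$.

- If $\chi_j=1$, then $(\partial_t^2G)^{(j)}>-1$, so $(\nabla^2_{xx}G)^{(j)}\succeq I$. The choice of $M_j$ gives $A_j\succeq mI$.
- If $\chi_j<1$, then $b_{j-1}>-2$, so $A_{j-1}\succeq(m+2-j)I$. Either the new term of $A_j$ is positive semidefinite, or $(\partial_t^2G)^{(j)}\le-1$. In the latter case $\chi_j\Lambda_j<2$, and the new term has norm at most $\chi_jM_jC<1$.

On the other hand, for $j\ge2$, $b_j\ne0$ implies $\chi_j>0$, and hence $b_{j-1}<-1$. So at every point, either $A_m\succeq I$ or all the $b_j$ are less than $-1$.

Let $P_0=\sum_jc_j\chi_jG^{(j)}$. Up to terms in which a derivative falls on some $\chi_j$,

$$\nabla^2_{xx}P_0=A_m,\qquad\nabla^2_{yy}P_0=\operatorname{diag}(b_1,\dots,b_m).$$

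The error from the $j$-th summand is at most $\sqrt{c_j}$ times a polynomial in $n,1/c_1,\dots,1/c_{j-1}$. Choose $c_1,\dots,c_m$ in this order, each inverse polynomial in $n$, so that the total error is at most $1/2$.

Then $\nabla^2_{xx}P_0\succeq I/2$ or $\nabla^2_{yy}P_0\preceq-I/2$ at each point. The third derivatives are polynomially bounded, so the same alternative holds with $1/4$ on a box of inverse polynomial radius. Take $P=4P_0$. ∎

**Corollary 4.1.** If $f$ satisfies Assumption 2.1, then for every $h>0$ the function

$$f(z)+(L+1)h^2P(z/h)$$

satisfies Assumption 2.2 with $\mu=1$ and $r=h/\mathrm{poly}(n)$. Its gradient is $(L+1)\,\mathrm{poly}(n)$-Lipschitz and differs from $\nabla f$ by at most $(L+1)h\,\mathrm{poly}(n)$. The polynomials depend on $m$.

*Proof.* The added term is $(L+1)$-strongly convex in $x$, or $(L+1)$-strongly concave in $y$, on each such box. The function $f$ can reduce either modulus by at most $L$. The other bounds follow by scaling. ∎

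In particular, locally one-sided functions are $C^1$-dense among smooth objectives in every dimension.

### 4.2 A Periodic Function That Appears to Descend

We reduce from two-dimensional Sperner. Let $N=2^s$ with $s\ge4$, and consider the triangular lattice $\{k\in\mathbb Z^3:k_1+k_2+k_3=N\}$. Each point with $k\ge0$ has a color $\mathrm{col}(k)\in\{1,2,3\}$ such that $k_{\mathrm{col}(k)}>0$. The task is to find a unit triangle with three different colors. We use three known facts.

- The problem is PPAD-complete when the coloring is given by a circuit [7].
- With oracle access to the colors, a randomized algorithm with success probability $2/3$ needs $2^{\Omega(s)}$ queries [9].
- The path-following proof of Sperner's lemma [21] gives a directed graph on $\{0,1\}^\ell$, $\ell=\mathcal O(s)$, with in-degrees and out-degrees at most one. The vertex $0$ has an outgoing edge and no incoming edge. Any other vertex with exactly one incident edge yields a solution. Neighbors are computable in polynomial time from the coloring.

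From now on, tameness is with respect to $s$, and computations may query the coloring.

Let $e_1,e_2,e_3\in\mathbb R^2$ be unit vectors at angles of $120^\circ$, and identify $k$ with $\sum_ik_ie_i/N$. The colored triangle lies in the unit disc, and unit triangles have side $\sqrt3/N\le1/8$.

Color each remaining lattice point by the index of a largest coordinate. For these points, $\langle e_{\mathrm{col}(k)},k\rangle\ge\|k\|/2$. No new solution is created. Indeed, if one vertex of a unit triangle has $k_i<0$, then all three have $k_i\le0$, so the color $i$ is absent.

Let $\Gamma(p)$ be the average of the vectors $e_{\mathrm{col}(k)}$ with weights proportional to $\varphi(N^2\|p-k\|^2/3)$. Here $\varphi$ is a cutoff equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. The weights sum to at least $1$ before normalization, and only vertices of a unit triangle containing $p$ contribute. Hence $\|\Gamma(p)\|\ge1/2$ unless $p$ lies in a solution triangle. The derivatives of $\Gamma$ of order $i$ are $\mathcal O(N^i)$.

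We next encode $p$ in a way that makes these derivatives bounded. Let

$$\xi=(v,u_0,\dots,u_s)\in\Xi=[-20,20]^{4s+6},\qquad v\in\mathbb R^2,\quad u_j\in\mathbb C^2.$$

Using a cutoff, fix a map $\mathrm{sq}:\mathbb C\to\mathbb C$ with $|\mathrm{sq}|\le1$ and $\mathrm{sq}(u)=u^2/|u|^2$ for $|u|\ge1/2$. With all operations taken coordinatewise, put

$$T_0=e^{\mathrm iv},\qquad T_j=\mathrm{sq}(u_{j-1})\quad(1\le j\le s),\qquad W(\xi)=\sum_{j=0}^s\|u_j-T_j\|^2.$$

On the set $\{W<1/4\}$, the coordinates of each $T_j$ have modulus $1$, and those of each $u_j$ have modulus greater than $1/2$. On this set define

$$p(\xi)=v+\sum_{j=0}^s2^{-j}\operatorname{Arg}(u_j/T_j).$$

By induction on the number of registers, $Np(\xi)$ is a continuous branch of the argument of $u_s$. Its derivatives are therefore bounded, and so are those of $\Gamma(p(\xi))$. Moreover, $\|\operatorname{Arg}(u_j/T_j)\|\le\frac\pi3\|u_j-T_j\|$. By the Cauchy–Schwarz inequality, $\|p(\xi)-v\|\le1/8$ whenever $W\le1/100$.

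Let $\chi(\xi)$ be a product of two cutoffs. It equals $1$ if $\|v\|\le3$ and $W\le1/100$, and it equals $0$ if $\|v\|\ge4$ or $W\ge1/8$. Then

$$g(\xi)=(1-\chi)\,v+\chi\,\Gamma(p(\xi))$$

is tame. Call $\xi$ *revealing* if $W\le1/100$ and $p(\xi)$ lies in a solution triangle. We have

$$W\le\tfrac1{100}\ \text{ and }\ \xi\text{ not revealing}\quad\Longrightarrow\quad\|g(\xi)\|\ge\tfrac14.\tag{4.3}$$

This is clear when $\|v\|\le3$. When $\|v\|\ge3$, every contributing vertex $k$ is within $1/4$ of $v$, so

$$\langle e_{\mathrm{col}(k)},v\rangle\ge\tfrac12\|v\|-\tfrac38\ge\tfrac14\|v\|.$$

Hence $\langle g,v\rangle\ge\|v\|/4$, which proves (4.3).

Let $\mathcal Y_0=[-6,6]^2$. The next lemma gives a periodic family of games whose value decreases at every stationary point that can be found without solving the Sperner instance.

**Lemma 4.3.** There are a tame function $E(\theta,\xi,y)$, $2\pi$-periodic in $\theta$, and a number $\eta=1/\mathrm{poly}(s)$ with the following property. If $(\xi,y)$ is $\eta$-stationary for $\min_\Xi\max_{\mathcal Y_0}E(\theta,\cdot,\cdot)$ and $\xi$ is not revealing, then $\partial_\theta E\le-1/10$.

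*Proof.* Let $\psi$ be a nondecreasing cutoff with $\psi(0)=0$ and $\psi=1$ on $[1/100,\infty)$. Fix $C$ with $\psi(t)\le Ct$. Consider the following $s+7$ phases, in each of which $\tau$ runs from $0$ to $1$.

| Phase | Function $E_\tau(\xi,y)$ |
|---|---|
| $1$ | $\psi\big(\lVert v-\tau y\rVert^2+\sum_i\lVert u_i\rVert^2\big)$ |
| $2_j$, $\ j=0,\dots,s$ | $\psi\big(\lVert v-y\rVert^2+\sum_{i<j}\lVert u_i-T_i\rVert^2+\lVert u_j-\tau T_j\rVert^2+\sum_{i>j}\lVert u_i\rVert^2\big)$ |
| $3$ | $\psi\big(\lVert(1-\tau)v+\tau g-y\rVert^2+W\big)$ |
| $4$ | $\psi\big(\lVert(1+39\tau)g-y\rVert^2+W\big)$ |
| $5$ | $(1-\tau)\,\psi\big(\lVert40g-y\rVert^2+W\big)+\tau$ |
| $6$ | $1+C\tau^2\lVert\xi\rVert^2$ |
| $7$ | $1+(1-\tau)C\lVert\xi\rVert^2+\tau\,\psi(\lVert\xi\rVert^2)$ |

Each phase begins where the previous one ends, and the last function is the first function plus $1$.

We claim that $\partial_\tau E_\tau\le\mathrm{poly}(s)\sqrt\eta$ at every $\eta$-stationary point with $\xi$ not revealing, for $\eta\le1$. In phases 1–4 we may assume that the argument of $\psi$ is below $1/100$, since otherwise $\partial_\tau E_\tau=0$.

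*Phase 1.* The variable $v$ is in the interior of its range, so $\|\nabla_vE_\tau\|\le\eta$. Hence $\partial_\tau E_\tau=-\langle\nabla_vE_\tau,y\rangle\le9\eta$.

*Phase $2_j$.* The variable $u_j$ is in the interior of its range and occurs in only one term. Hence $\partial_\tau E_\tau=-\langle\nabla_{u_j}E_\tau,T_j\rangle\le2\eta$.

*Phase 3.* We have $\partial_\tau E_\tau=-\langle\nabla_yE_\tau,g-v\rangle$. If $g\ne v$, then $\|v\|\le4$ and $\|g\|\le4$. So $\|y\|\le4.1$, the point $y$ is interior, and $\partial_\tau E_\tau\le8\eta$.

*Phase 4.* Write $\nabla_yE_\tau=\nu+e$ with $\nu\in N_{\mathcal Y_0}(y)$ and $\|e\|\le\eta$. Since $\langle\nu,y\rangle\ge6\|\nu\|$ and $\|(1+39\tau)g-y\|\le1/10$, we have $\langle\nu,g\rangle\ge0$ and $\|g\|\le9$. Thus $\partial_\tau E_\tau=-39\langle\nabla_yE_\tau,g\rangle\le351\eta$.

*Phase 5.* By (4.3) and $\|y\|<9$, the value of $\psi$ is $1$. So $\partial_\tau E_\tau=0$.

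*Phase 6.* Since $0\in\Xi$, stationarity gives $2C\tau^2\|\xi\|^2\le\eta\|\xi\|$. Therefore $(\partial_\tau E_\tau)^2\le2C\eta\|\xi\|^3$.

*Phase 7.* Here $\partial_\tau E_\tau=\psi(\|\xi\|^2)-C\|\xi\|^2\le0$.

This proves the claim. Divide $[0,2\pi]$ into $s+7$ equal intervals, and run one phase on each, with $\tau$ a nondecreasing cutoff function of $\theta$. Subtract $\theta/(2\pi)$. The resulting function $E$ is periodic and tame. At the points in question,

$$\partial_\theta E\le\mathrm{poly}(s)\sqrt\eta-\tfrac1{2\pi},$$

which is at most $-1/10$ for a suitable inverse polynomial $\eta$. ∎

### 4.3 The Hard Instance

We dig a flat valley along the paths of the directed graph. The function $E$ then tilts the floor of the valley forward and its banks backward.

**Lemma 4.4.** Let $\Omega=[-2,2]^{2\ell+2}$. There are a tame function $f_0$ on $(\Omega\times\Xi)\times\mathcal Y_0$ and a number $\varepsilon_0=1/\mathrm{poly}(s)$ such that a Sperner solution can be computed in polynomial time from any $\varepsilon_0$-stationary point of $f_0$.

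*Proof.* Write points of $\Omega$ as $\zeta=(\omega,w)$, with $\omega\in\mathbb C$ and $w\in\mathbb R^\ell\times\mathbb R^\ell$. Put $\theta=\arg(\omega-\frac12)$.

*The tube.* Let $\sigma_1$ and $\sigma_2$ be cutoffs that rise from $0$ to $1$ on $[\pi/4,\pi/2]$ and on $[\pi/2,3\pi/4]$, respectively. For an edge $(a,b)$, put

$$\gamma_{ab}(\theta)=\big(a+\sigma_2(\theta)(b-a),\ a+\sigma_1(\theta)(b-a)\big),\qquad0\le\theta\le2\pi.$$

Let $\lambda=1/600$. The tube is the union of the pieces below, each restricted to $D<6\lambda$. Each piece carries a vector field $\mathbf t$. In the last row, $\dot\theta$ is the derivative of $\theta$ in the direction $\mathrm i\omega$.

| Piece | Region | $D$ | $\mathbf t$ |
|---|---|---|---|
| cap | $\operatorname{Im}\omega\ge0$ | $\lvert\omega\rvert^2+\lVert w\rVert^2$ | $(-\mathrm i/2,\ 0)$ |
| lead-in | $\operatorname{Im}\omega\le0$ | $(\lvert\omega-\frac12\rvert-\frac12)^2+\lVert w\rVert^2$ | $(\mathrm i(\omega-\frac12),\ 0)$ |
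| edge $(a,b)$ | $0\le\theta\le2\pi$ | $(\lvert\omega\rvert-1)^2+\lVert w-\gamma_{ab}(\theta)\rVert^2$ | $(\mathrm i\omega,\ \gamma_{ab}'(\theta)\dot\theta)$ |

For each $\theta$, either the first half of $\gamma_{ab}(\theta)$ equals $a$ or the second half equals $b$. So different edges are at distance at least $1$ at equal $\theta$, and the relevant edge can be found by rounding $w$. In the open lower half-plane, the lead-in is disjoint from the edge pieces, because no edge enters $0$.

The pieces therefore meet only over the real axis. The cap meets the lead-in, the lead-in meets the edge leaving $0$, and consecutive edges meet each other. At each junction the formulas for $D$ agree, and so do their gradients. The tube ends abruptly only around the *loose ends* $(1,(b,b))$, where $b\ne0$ has exactly one incident edge.

We need three properties:

$$\partial_{\mathbf t}\theta\ge\tfrac12,\qquad\partial_{\mathbf t}D\le0\ \text{ with equality outside the cap},\qquad\|\nabla D\|\ge\tfrac12\sqrt D.\tag{4.4}$$

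For the first, $\partial_{\mathbf t}\theta=1$ on the lead-in. On the other pieces it has the form $\operatorname{Re}\frac1{1-q}$ with $|q|<1$. The second is immediate from the table. For the third, equality $\|\nabla D\|=2\sqrt D$ holds on the cap and the lead-in. On an edge piece, $\|\nabla_wD\|=2\|w-\gamma_{ab}\|$. Also, moving $\omega$ at unit speed along the ray from $\frac12$ keeps $\theta$ fixed and increases $|\omega|$ at rate at least $1/2$. These two facts give the bound.

*The function.* Let

$$h_0=1+|\omega|^2+\varphi(|\omega|^2)\,\|w\|^2/M,$$

where $\varphi$ is a cutoff equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Take $M\ge2$ of order $\ell$, so large that $|\varphi'|\,\|w\|^2/M\le1/2$ on $\Omega$. Then $h_0$ is increasing in $|\omega|$, and

$$\langle\nabla h_0,\zeta\rangle\ge\min\{1/4,\ \|\zeta\|^2/M\}.\tag{4.5}$$

On edge pieces, $\partial_{\mathbf t}h_0=0$. On the lead-in, $\partial_{\mathbf t}|\omega|^2=-\operatorname{Im}\omega\ge0$, so $\partial_{\mathbf t}h_0\ge0$.

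Choose three cutoffs of $D$:

- $k=0$ for $D\le2\lambda$, and $k=1$ for $D\ge3\lambda$;
- $a_+=1$ for $D\le\lambda$, and $a_+=0$ for $D\ge2\lambda$;
- $a_-=1$ on $[2\lambda,4\lambda]$, and $a_-=0$ outside $(\lambda,5\lambda)$.

In the tube, put

$$h=(1-k)D+kh_0,\qquad f_0=h+\delta_0\big[a_+E(\theta,\xi,y)+a_-E(-\theta,\xi,y)\big].$$

Outside the tube, put $f_0=h=h_0$. Finally, multiply $f_0-h_0$ by a cutoff that vanishes within distance $1/5$ of a loose end and equals $1$ beyond distance $1/4$. The resulting function is $C^1$ and piecewise $C^2$ with polynomial bounds, so it is tame.

*The stationary points.* Take $\delta_0$ to be a small inverse polynomial, and then take $\varepsilon_0\le\delta_0\eta$ to be a smaller one. Consider an $\varepsilon_0$-stationary point. If $\zeta$ is within $1/4$ of a loose end, or if $\xi$ is revealing, we obtain a solution by rounding. Suppose that neither holds. Note that the tube lies in the interior of $\Omega$. Each of the following cases leads to a contradiction.

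1. *$D\le\lambda$.* Here $f_0=D+\delta_0E(\theta,\xi,y)$, so $(\xi,y)$ is $\eta$-stationary for $E(\theta,\cdot,\cdot)$. Lemma 4.3 and (4.4) give $\partial_{\mathbf t}f_0\le-\delta_0/20$. Since $\|\mathbf t\|\le\mathrm{poly}(s)$, this is impossible for small $\varepsilon_0$.

2. *$\lambda\le D\le2\lambda$.* Here $h=D$, so $\|\nabla_\zeta f_0\|\ge\frac12\sqrt\lambda-\delta_0\,\mathrm{poly}(s)>\varepsilon_0$.

3. *$2\lambda\le D\le4\lambda$, outside the cap.* Here $f_0=h+\delta_0E(-\theta,\xi,y)$ and $\partial_{\mathbf t}h=k\,\partial_{\mathbf t}h_0\ge0$. Lemma 4.3 gives $\partial_{\mathbf t}f_0\ge\delta_0/20$, which is again impossible.

4. *All remaining points.* These lie outside the tube, or have $D\ge4\lambda$, or lie in the cap with $D\ge2\lambda$. Every point with $\|\zeta\|^2<6\lambda$ belongs to the cap or the lead-in and has $D\le\|\zeta\|^2$. So the remaining points have $\|\zeta\|^2\ge2\lambda$. Outside the cap, they satisfy $h=h_0$. In the cap,
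$$\langle\nabla h,\zeta\rangle=2(1-k)D+k\langle\nabla h_0,\zeta\rangle+2k'D\,(h_0-D),$$
and the last term is nonnegative. By (4.5), $\langle\nabla h,\zeta\rangle\ge2\lambda/M$ in both cases. Hence $\langle\nabla_\zeta f_0,\zeta\rangle\ge\lambda/M$ for small $\delta_0$. But $0\in\Omega$, so stationarity requires $\langle\nabla_\zeta f_0,\zeta\rangle\le\varepsilon_0\|\zeta\|$. ∎

**Theorem 4.1.** There is a constant $C$ with the following property. Consider (P) on $\mathcal X=[-1,1]^n$ and $\mathcal Y=[-1,1]^2$, for functions that satisfy Assumptions 2.1 and 2.2 with $L=1$ and $\mu=r=n^{-C}$. Then finding an $n^{-C}$-stationary point is PPAD-hard. Moreover, any randomized algorithm that finds one with probability at least $2/3$ needs $2^{\Omega(n)}$ evaluations of $(f,\nabla f)$ in the worst case.

*Proof.* Rescale the coordinates of the function $f_0$ of Lemma 4.4 to $[-1,1]$. This changes all bounds by constant factors. There are $\mathcal O(s)$ minimizing variables. By adding unused ones, we can reach any large $n$ with $s=\Theta(n)$.

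Apply Corollary 4.1 with $m=2$ and with $h$ an inverse polynomial so small that the gradient changes by at most $\varepsilon_0/2$. Every $(\varepsilon_0/2)$-stationary point of the new function is $\varepsilon_0$-stationary for $f_0$, and so it yields a Sperner solution. Divide the function by a polynomial bound on its smoothness constant. Then $L=1$, while $\mu$, $r$ and the accuracy remain inverse polynomial.

The function is tame, so this is a polynomial-time reduction. An exact evaluation of $f$ and $\nabla f$ depends on only $\mathrm{poly}(s)$ colors. Both claims now follow from the facts quoted at the start of Section 4.2. ∎

The lower bound persists for every smaller accuracy. In particular, it holds when $\varepsilon\ll\mu r$, where the local strong convexity is fully visible to the algorithm. For the parameters of Theorem 4.1, Algorithm 1 uses $2^{\mathcal O(n\log n)}$ gradients. Restarted AGP is thus optimal up to a logarithmic factor in the exponent.

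## 5 Block-wise Minimax Problems

We turn to the multi-block model of [26], with a smooth objective. Fix $K_1,K_2\ge1$. Let

$$x=(x^{(1)},\dots,x^{(K_1)}),\qquad y=(y^{(1)},\dots,y^{(K_2)}),$$

where each block ranges over a compact convex set of arbitrary dimension. For nonempty sets $I\subseteq\{1,\dots,K_1\}$ and $J\subseteq\{1,\dots,K_2\}$, consider the following statements about a point $z$.

- $\mathsf{Cvx}_I$: near $z$, $f$ is jointly convex in the blocks $(x^{(i)})_{i\in I}$.
- $\mathsf{Ccv}_J$: near $z$, $f$ is jointly concave in the blocks $(y^{(j)})_{j\in J}$.

Write $\mathsf{Cvx}$ and $\mathsf{Ccv}$ for the statements with the full index sets.

**Definition 5.1.** A *convexity hypothesis* is a formula $\mathsf H$ built from these statements with "and" and "or". A function satisfies $\mathsf H$ if the formula is true at every $z\in\mathcal Z$.

Examples include concavity in each dual block separately, convexity in any $K_1-1$ primal blocks, and "$\mathsf{Cvx}$ or $\mathsf{Ccv}$".

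**Theorem 5.1.** Every convexity hypothesis $\mathsf H$ falls under exactly one of the following cases.

(i) The formula $\mathsf H$ implies $\mathsf{Ccv}$, or it implies $\mathsf{Cvx}$. Then for smooth functions satisfying $\mathsf H$, an $\varepsilon$-stationary point can be found with a number of gradients that is polynomial in $1/\varepsilon$ and the problem parameters, and independent of the dimension.

(ii) The formula implies neither. Then finding a $1/\mathrm{poly}(d)$-stationary point is PPAD-hard and requires $2^{\Omega(d)}$ queries. This holds already for functions on $[-1,1]^d$ that satisfy $\mathsf H$ and have a $1$-Lipschitz gradient.

*Proof.* (i) A function that is locally concave on a convex set is concave. So (P) is nonconvex-concave or convex-nonconcave. Treating each player's variables as one block, the $\mathcal O(\varepsilon^{-4})$ bounds of [26, Theorems 3.2 and 4.2] apply.

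(ii) The formula is monotone. Since it does not imply $\mathsf{Cvx}$, it is true whenever all statements other than $\mathsf{Cvx}$ are true. The same holds for $\mathsf{Ccv}$. It therefore suffices to give hard instances in which, at every point, all statements with proper index sets hold, together with one of $\mathsf{Cvx}$ and $\mathsf{Ccv}$.

Let $f$ be as in Theorem 4.1. Let each $x^{(i)}$ range over $[-1,1]^n$ and each $y^{(j)}$ over $[-1,1]^2$. Denote the averages of the blocks by $\bar x$ and $\bar y$, and define

$$\tilde f=f(\bar x,\bar y)+\sum_i\|x^{(i)}-\bar x\|^2-\sum_j\|y^{(j)}-\bar y\|^2.$$

If $f$ is convex in $x$ near $(\bar x,\bar y)$, then $\mathsf{Cvx}$ holds for $\tilde f$, and likewise for $\mathsf{Ccv}$.

Next, let $u$ be a primal direction with at least one zero block. Then $\sum_i\|u^{(i)}-\bar u\|^2\ge\|\bar u\|^2$. Along $u$, the penalty has second derivative at least $2\|\bar u\|^2$, while the first term has curvature at least $-\|\bar u\|^2$. So $\mathsf{Cvx}_I$ holds everywhere for every proper $I$. The same argument gives $\mathsf{Ccv}_J$ for every proper $J$.

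Finally, at an $\varepsilon$-stationary point of $\tilde f$ there are normal vectors $\nu_i$ at $x^{(i)}$ such that

$$\Big\|\tfrac1{K_1}\nabla_xf(\bar x,\bar y)+2(x^{(i)}-\bar x)+\nu_i\Big\|\le\varepsilon.\tag{5.1}$$

Subtract the vectors in (5.1) for two indices $i$ and $i'$, and take the inner product with $x^{(i)}-x^{(i')}$. Monotonicity of the normal cone gives $\|x^{(i)}-x^{(i')}\|\le\varepsilon$. The dual blocks are treated in the same way. It now follows from (5.1) and its dual analogue that $(x^{(1)},y^{(1)})$ is $\mathcal O((K_1+K_2)\varepsilon)$-stationary for $f$. Divide $\tilde f$ by $3$ and apply Theorem 4.1. ∎

In particular, the single concave block required in [26, Section 5] cannot be replaced by two separately concave blocks. This remains true even if $f$ is also convex in each of two primal blocks.

## 6 Conclusions and Discussion

Nonconvex-concave and convex-nonconcave problems can be unified locally as far as existence and local convergence are concerned. If one of the two strong curvature conditions holds near each point, then a local minimax or maximin point exists, and AGP has a basin of definite size around it.

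They cannot be unified locally as far as global complexity is concerned. Once the favorable side may change, exponentially many queries are needed. Among all block convexity hypotheses, only those that fix one fully convex or fully concave side lead to polynomial algorithms.

Two questions remain open. The exponents in Theorems 3.2 and 4.1 differ by a factor of $\log d$. Also, our hard instances change side on an inverse polynomial scale. We do not know the complexity when $r/\operatorname{diam}\mathcal Z$ and $\kappa$ are absolute constants, or when the domain is covered by polynomially many one-sided convex pieces.
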